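\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cin}{c_{\mathrm{in}}}
\newcommand{\cout}{c_{\mathrm{out}}}
\newcommand{\Min}{M_{\mathrm{in}}}
\newcommand{\Mout}{M_{\mathrm{out}}}

\title[Undecidability of fourth-moment stability]{Undecidability of fourth-moment stability for multidimensional stochastic differential equations with delayed diffusion}
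\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We prove that no algorithm decides fourth-moment stability for autonomous linear It\^o equations with instantaneous drift and a single constant delay in the diffusion. The dimension and the number of Brownian motions are part of the input. The delay is fixed at $\tau=\log2$, the diffusion matrices are rational, and the drift is an integer damping together with rotations of period $\tau$. For the same inputs, mean-square stability is decidable. From any two-counter machine we construct a mean-square stable equation whose fourth moments decay exponentially if the machine halts, and do not all tend to zero otherwise. The counters are stored as Fourier modes of a four-point correlation function, and the outcome of the computation appears in the drift of a quartic Lyapunov functional. Boundedness of the fourth moment is undecidable in the same class, with or without additive noise.
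\end{abstract}
\maketitle

\section{Introduction}
The moments of any fixed order of a linear It\^o equation without delay solve a finite system of linear ordinary differential equations. Stability of every even moment can therefore be settled by the Routh--Hurwitz criterion; see Khasminskii \cite{Khasminskii}. A long line of work has sought equally definite answers in the presence of delay. The general methods presented in Mao \cite{Mao} apply to moments of all orders, but usually give sufficient conditions only.

Exact results have concentrated on the second moment. Appleby, Mao and Riedle \cite{AMR} characterise the mean-square behaviour of scalar equations with finite memory. Lei and Mackey \cite{LeiMackey} and Wang, Li and Lei \cite{WangLiLei} derive characteristic functions for second-moment boundedness, and Iklodi and Dankowicz \cite{IklodiDankowicz} give algebraic conditions for the stability boundary. Briat \cite{Briat} reduces exponential mean-square stability, for a large class of equations on Hilbert spaces, to the spectral radius of a positive map on symmetric matrices.

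Our starting point is the work of Appleby and Tai \cite{ApplebyTai}. They consider instantaneous drift and one delay in the diffusion, and show that the characteristic matrix of the second moments is essentially that of a classical retarded equation on the symmetric tensors. At order two, therefore, tensor lifting still leads to a finite determinant. The model is simple enough that one may hope for the same at every even order. The next case is the fourth moment, which governs the variance of the energy $|X(t)|^2$.

We show that the fourth moment admits no algorithmic test of any kind. We study the equation of \cite{ApplebyTai} in the form with several Brownian motions described in their Remark~5.3, namely
\begin{equation}\label{eq:model}
dX(t)=AX(t)\,dt+\sum_{j=1}^m\bigl(\Sigma_{1,j}X(t)+\Sigma_{2,j}X(t-\tau)\bigr)\,dB_j(t),\qquad t>0.
\end{equation}
Here $X(t)\in\R^d$, the $B_j$ are independent, and the initial history $\psi$ is deterministic and continuous. Throughout,
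\[
\tau=\log2,\qquad \omega=2\pi/\tau .
\]
We call \eqref{eq:model} \emph{resonant} if all the $\Sigma_{i,j}$ have rational entries and
\begin{equation}\label{eq:drift}
A=-aI_d+\omega J,
\end{equation}
where $a$ is a positive integer and $J$ is a skew-symmetric integer matrix with $J^3=-J$. Such an equation is specified by finitely many integers, and $e^{A\tau}=2^{-a}I_d$. A resonance of this type between rotation and delay produces the oscillating second moments of \cite[Example~5.1]{ApplebyTai}. At order four it allows the equation to perform arbitrary computations.

Our main result, Theorem~\ref{thm:main}, states that asymptotic stability, exponential stability and boundedness of the fourth moment are each undecidable for resonant equations, with $d$ and $m$ part of the input. In contrast, mean-square stability of resonant equations is decidable (Theorem~\ref{thm:ms}). The obstruction is thus not caused by the transcendental constants $\tau$ and $\omega$, and four is the least even order at which it occurs.

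Several other stability problems are known to be computationally hard. Blondel and Tsitsiklis \cite{BlondelTsitsiklis} prove that boundedness of all products of two matrices is undecidable, and Shevchenko, Liu and Liu \cite{Shevchenko} obtain the counterpart for switched systems in continuous time. Blondel, Bournez, Koiran and Tsitsiklis \cite{BBKT} prove undecidability of stability for systems with saturation. Toker and \"Ozbay \cite{TokerOzbay} show that robust stability with uncertain delays is NP-hard. These results use a nonlinearity, or a quantifier over switching signals or parameters. Our question concerns one linear equation with constant coefficients and one known delay.

The proof has three parts. First, we encode a two-counter machine in a convergent series of integrals, whose sum $g$ is positive if the machine halts and zero otherwise. The counters are the indices of a Fourier mode in two time differences. Secondly, we realise this series within the fourth moments of a resonant equation. The encoding depends on signed cancellations, whereas the covariance of the noise must be positive. We reconcile the two by adding a strong isotropic noise, which has no effect on holomorphic observables. Finally, we calculate the remaining contributions exactly and tune them to the stability boundary. The result is a positive quartic functional whose drift is proportional to $g$.

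\section{Preliminaries and the mean-square problem}
Let $\cC=C([-\tau,0];\R^d)$. For $\psi\in\cC$, equation \eqref{eq:model} has a unique strong solution, and its moments of all orders are locally bounded in time \cite[Chapter~5]{Mao}. The $p$th moment is \emph{asymptotically stable} if $\E|X(t)|^p\to0$ for every $\psi\in\cC$, and \emph{bounded} if $\sup_t\E|X(t)|^p<\infty$ for every $\psi\in\cC$. It is \emph{exponentially stable} if $\E|X(t)|^p\leq Ce^{-\gamma t}\|\psi\|_{\cC}^p$ for constants $C,\gamma>0$.

By the Gelfond--Schneider theorem \cite{Baker}, $2^z$ is transcendental for every algebraic $z\notin\Q$. Since $2^{i\omega}=1$, the number $\omega$ is transcendental. One can therefore calculate exactly in $\Q(\omega)$, and find the sign of a nonzero element by numerical approximation.

The spectral-radius criterion behind the next result is of a known type; see \cite{Briat} and the references there. We include a proof to make the comparison with the fourth moment precise.

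\begin{theorem}\label{thm:ms}
Mean-square asymptotic stability of resonant equations is decidable.
\end{theorem}
\begin{proof}
Put $r(t)=e^{At}\mathbf 1_{t\geq0}$ and $G_j(t)=\Sigma_{1,j}r(t)+\Sigma_{2,j}r(t-\tau)$. On symmetric matrices define the positive maps
\[
\Gamma_z(P)=\sum_j\int_0^\infty e^{-zt}G_j(t)PG_j(t)^{\top}dt,\qquad z\geq0.
\]
Let $Y_j$ be the coefficient of $dB_j$ in \eqref{eq:model}, and let $y=\sum_j\E[Y_jY_j^\top]$. Let $v$ be the same expression formed from the solution $x_0$ without noise. As in \cite[Theorem~3.1]{ApplebyTai}, variation of constants and It\^o's isometry give
\begin{align*}
y(t)&=v(t)+\sum_j\int_0^tG_j(t-s)y(s)G_j(t-s)^\top ds,\\
\E[X(t)X(t)^\top]&=x_0(t)x_0(t)^\top+\int_0^tr(t-s)y(s)r(t-s)^\top ds.
\end{align*}
If $\Gamma_0$ has spectral radius less than one, then $\int_0^Ty\preceq\sum_{l\geq0}\Gamma_0^l(\int_0^\infty v)$ for all $T$. Hence $y$ is integrable and $\E|X(t)|^2\to0$.

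Otherwise some $\Gamma_z$ with $z\geq0$ has spectral radius one. By the Perron--Frobenius theorem for cones, $\Gamma_z^*(P)=P$ for some nonzero $P\succeq0$. It follows that
\[
\int_0^Te^{-zt}\tr(Pv(t))\,dt=\sum_j\int_0^T\!\!\int_{T-s}^\infty e^{-z(s+t)}\tr\bigl(G_j(t)^\top PG_j(t)y(s)\bigr)\,dt\,ds.
\]
If the equation were stable, then $y(s)\to0$ and the right-hand side would tend to zero. Thus $\tr(Pv)\equiv0$ for every history. Taking $\psi(s)=(1+ns)^+\xi$ and letting $n\to\infty$ would give $\xi^\top P\xi=0$ for all $\xi\in\R^d$, a contradiction.

Stability is therefore equivalent to $\Gamma_0$ having spectral radius less than one. Since $e^{At}=e^{-at}(I+J\sin\omega t+J^2(1-\cos\omega t))$, the entries of $\Gamma_0$ are computable elements of $\Q(\omega)$. The Schur--Cohn test decides the condition.
\end{proof}

We shall specify equations through the second-order term in It\^o's formula. Write $x$ for $X(t)$ and $y$ for $X(t-\tau)$. For linear maps $\xi,\eta:\R^d\times\R^d\to\R^d$, put
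\[
\cD(\xi,\eta)V=D_x^2V[\xi(x,y),\eta(x,y)].
\]
We identify each such map with a vector in $\R^{d^2}\times\R^{d^2}$, the two parts being the coefficients of $x$ and of $y$.

\begin{lemma}\label{lem:noise}
Let $\alpha,\alpha'$ and the finitely many maps $\xi_r,\eta_r$ be rational, and suppose that
\begin{equation}\label{eq:cov}
\operatorname{diag}(\alpha I_{d^2},\alpha'I_{d^2})+\sum_r(\xi_r\eta_r^\top+\eta_r\xi_r^\top)
\end{equation}
is positive definite. Then one can compute rational matrices $\Sigma_{i,j}$ for which the second-order term in It\^o's formula for \eqref{eq:model} is
\[
\tfrac12(\alpha|x|^2+\alpha'|y|^2)\Delta_x+\sum_r\cD(\xi_r,\eta_r).
\]
\end{lemma}
\begin{proof}
Diagonalise \eqref{eq:cov} by a rational congruence, and write each diagonal entry as a sum of four rational squares. This expresses \eqref{eq:cov} as $\sum_j\Xi_j\Xi_j^\top$ with rational $\Xi_j=(\Sigma_{1,j},\Sigma_{2,j})$. The second-order term $\frac12\sum_j\cD(\Xi_j,\Xi_j)$ depends linearly on $\sum_j\Xi_j\Xi_j^\top$, and so has the stated form.
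\end{proof}

For processes $V$ and $D$ built from the solution, we write $\cA V=D$ if, for every history,
\[
\E V(t)-\E V(s)=\int_s^t\E D(u)\,du\qquad(0\leq s\leq t).
\]

Finally, a \emph{two-counter machine} has finitely many states, including an initial state and a different halting state. For each non-halting state $s$ and each $\zeta\in\{0,1\}^2$ it has exactly one instruction $(s,\zeta,\delta,s')$, with $\delta\in\{-1,0,1\}^2$. The \emph{pattern} of a counter vector $j\in\Z^2$ is $(\mathbf 1_{j_1\ne0},\mathbf 1_{j_2\ne0})$. In state $s$, with counters of pattern $\zeta$, the machine adds $\delta$ to the counters and moves to $s'$. We always start from zero counters, and no instruction decreases a zero counter. Minsky's theorem \cite[Chapter~14]{Minsky} states that no algorithm decides whether a given two-counter machine halts.

\section{Networks of filters and counter machines}
This section is deterministic. A \emph{filter} $f$ consists of rational square matrices $F_f,H_f$, a rational column $b_f$ and a rational row $o_f$, of matching sizes. Its fundamental matrix $\Phi_f$ vanishes for $t<0$, equals $I$ at $t=0$, and satisfies, for almost all $t>0$,
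\[
\Phi_f'(t)=F_f\Phi_f(t)+H_f\Phi_f(t-\tau)=\Phi_f(t)F_f+\Phi_f(t-\tau)H_f.
\]
Its \emph{kernel} is $K_f=o_f\Phi_fb_f$. A filter is \emph{trivial} if it has size one, $F_f=H_f=0$ and $b_f=o_f=1$. Different filters may have the same coefficients.

\begin{lemma}\label{lem:filter}
Let $K\in C^{19}(\R)$ vanish outside $[0,20\tau]$. Suppose that on each interval $[j\tau,(j+1)\tau]$ it is a polynomial in $e^{-t}$ with rational coefficients. Then one can compute a filter with kernel $K$.
\end{lemma}
\begin{proof}
Since $e^{-\tau}$ is rational, $K(t)=\sum_{j=0}^{20}P_j(e^{-(t-j\tau)})\mathbf 1_{t\geq j\tau}$, where each $P_j$ is a rational polynomial vanishing to order at least $20$ at $1$. Hence the Laplace transform is $\widehat K(z)=\sum_je^{-j\tau z}r_j(z)$, with $r_j\in\Q(z)$ and $r_j(z)=O(z^{-21})$ at infinity. The system $x_0'=0$, $x_j'(t)=x_{j-1}(t-\tau)$, with $x_0(0)=1$ and all other initial data zero, has $\widehat x_j(z)=e^{-j\tau z}z^{-j-1}$. Each $z^{j+1}r_j(z)$ is proper, so it is the transfer function of a rational system without delay, for instance in companion form. Feed $x_j$ into that system and add the outputs.
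\end{proof}

Define $\phi(t)=e^{-t}(1-e^{-t})^{21}(2e^{-t}-1)^{21}$ on $[0,\tau]$, and $\phi=0$ elsewhere. Set
\[
\Pi_0(t)=\int_0^t\bigl(\phi(s-10\tau)-\phi(s-18\tau)\bigr)ds,\qquad
\Pi_1(t)=\sum_{j=10}^{18}\phi'(t-j\tau).
\]
Both vanish outside $[10\tau,19\tau]$, and $\phi,\Pi_0\geq0$. On $[11\tau,18\tau]$ they agree with $\tau$-periodic functions $\pi_0,\pi_1$, where $\pi_0$ is a positive constant. Put $\widetilde\pi_r(j)=\int_0^\tau\pi_r(t)e^{-i\omega jt}dt$.

\begin{lemma}\label{lem:fourier}
For integers $n\geq0$ and $j$ we have $\widehat\phi(n+i\omega j)\ne0$. Moreover, $\widetilde\pi_0(j)\ne0$ exactly when $j=0$, and $\widetilde\pi_1(j)\ne0$ exactly when $j\ne0$.
\end{lemma}
\begin{proof}
For $j=0$ the first assertion follows from positivity. Write $\phi=\sum_{l\geq1}\phi_le^{-lt}$ on $[0,\tau]$. Then
\[
\widehat\phi(n+i\omega j)=\sum_l\frac{\phi_l(1-2^{-l-n})}{l+n+i\omega j}.
\]
For $j\ne0$ this is the value of a nonzero element of $\Q(z)$ at the transcendental point $i\omega j$. The remaining assertions hold because $\pi_0$ is constant and $\widetilde\pi_1(j)=i\omega j\,\widehat\phi(i\omega j)$.
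\end{proof}

A \emph{network} is a finite directed graph with two distinguished vertices: $\cin$, which no edge enters, and $\cout$, which no edge leaves. Each edge $e$ has a sign $\sgn(e)=\pm1$. Each vertex $c$ has a frequency $\theta(c)\in\{-1,0,1\}$ and an ordered triple $(f_1(c),f_2(c),f_3(c))$ of distinct filters with bounded kernels. We require the following.
\begin{enumerate}
\item[(N1)] If $c\to c'$ is an edge, then $f_1(c')=f_2(c)$ and $f_2(c')=f_3(c)$, while $f_3(c')$ is not in the triple of $c$.
\item[(N2)] The six filters at $\cin$ and $\cout$ are distinct and trivial, $f_1(\cin)$ occurs at no other vertex, and $\theta(\cin)=\theta(\cout)=0$.
\end{enumerate}
We say that the edge $c\to c'$ \emph{reads} $f_1(c)$ and \emph{launches} $f_3(c')$. Along a path, each filter is read three edges after its launch.

Let $\gamma=(c_0,\ldots,c_l)$ be a directed path, possibly with repeated vertices, ending at $c_l=\cout$. Let $\sgn(\gamma)$ be the product of the signs of its edges. Given times $u_0\leq u_1<\cdots<u_l<T$, put $u_r=T$ for $r>l$, and define
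\begin{equation}\label{eq:weight}
w_\gamma=\sgn(\gamma)\,e^{-4aT}\prod_{r=0}^{l}e^{i\omega\theta(c_r)(u_{r+1}-u_r)}\prod_{r=1}^lK_{f_3(c_r)}(u_{r+3}-u_r).
\end{equation}
We regard the $r$th edge as an event occurring at time $u_r$. The \emph{gain} of the network is
\begin{equation}\label{eq:gain}
g(a)=\sum_{\gamma:\,c_0=\cin}\ \int_{0=u_0=u_1<u_2<\cdots<u_l<T}w_\gamma\,du_2\cdots du_l\,dT.
\end{equation}
The paths of length $l$ contribute at most $(C/a)^l$ in absolute value, with $C$ computable from the network. For $a\geq a_0:=2C$, therefore, the series converges absolutely and $|g(a)|\leq1$.

\begin{theorem}[Encoding of a machine]\label{thm:network}
From a two-counter machine one can compute a network such that, for every integer $a\geq a_0$, we have $g(a)>0$ if the machine halts and $g(a)=0$ if it does not.
\end{theorem}
\begin{proof}
\emph{Preparation of the machine.} Make the machine empty both counters before halting. Then follow it by a copy of itself in which each increment $\delta$ is replaced by $-\delta$; the counters of this copy are nonpositive. The combined machine halts exactly when the original does. In that case the counters in the second half of the run are the negatives of those in the first, and they end at zero.

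A \emph{chain} is a sequence $I_1,\ldots,I_N$ of instructions leading from the initial state to the halting state, each beginning in the state where its predecessor ends. The patterns in a chain need not agree with the counters. Write $\zeta^n$ and $\delta^n$ for the pattern and increment of $I_n$.

\emph{The network.} A \emph{word} is a chain together with numbers $\varepsilon_1^n,\varepsilon_3^n\in\{0,1\}$ for $0\leq n\leq N$. It will correspond to a path divided into rounds $n=-2,-1,\ldots,N+1$, each consisting of three events $r=1,2,3$. Set $\varepsilon^n_r$, $\zeta^n$ and $\delta^n$ equal to zero wherever they have not been defined, and put $\sigma^n=(\varepsilon_1^n,0,-\varepsilon_3^n)$. Define triples of functions
\[
K^{(-1)}=(\phi,\phi,\phi),\qquad
K^{(n)}=\bigl(\Pi_{\zeta_1^n},\ \phi(\cdot-14\tau),\ \Pi_{\zeta_2^n}\bigr)\quad(0\leq n\leq N+1).
\]
For $-1\leq n\leq N+1$, event $r$ of round $n-1$ launches a filter with kernel
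\[
t\longmapsto K^{(n)}_r\bigl(t-(\sigma^n_r-\sigma^{n-1}_r)\tau\bigr).
\]
Lemma~\ref{lem:filter} applies to each of these finitely many kernels. We use a separate filter for each choice of kernel, of $r$, and of the parity of the launching round. Round $-2$ reads the trivial filters at $\cin$, and round $N+1$ launches those at $\cout$. The frequencies following the three events of round $n$ are $\delta_1^n$, $\delta_2^n$ and $0$. The first event of round $n$ has sign $(-1)^{\varepsilon_1^n+\varepsilon_3^n}$, and the other two have sign $+1$.

To obtain a finite graph, label round $n$ by its parity, by $\sigma^n$, and by $I_n$, using four special symbols in place of $I_n$ for $n=-2,-1,0,N+1$. Whether a sequence of labels is a word depends only on its first label, its last label, and its consecutive pairs. The vertex following event $r$ of round $n$ records $r$ and the labels of those rounds among $n-1,n,n+1$ which exist. The exception is the vertex following the last event, which is $\cout$. The vertex preceding the first event is $\cin$. Join records which can be consecutive. Each record determines its three filters and its frequency. Conditions (N1) and (N2) hold, and paths from $\cin$ to $\cout$ correspond bijectively to words.

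\emph{Summation over the signs.} Fix a chain. Denote the time of event $r$ of round $n$ by $t_r^n$, and change variables to $v_r^n=t_r^n-\sigma_r^n\tau$. Put
\[
x_n=v_2^n-v_1^n,\qquad y_n=v_3^n-v_2^n,\qquad s_n=v_2^n-v_2^{n-1}.
\]
Because $\omega\tau=2\pi$, the weight \eqref{eq:weight} is, apart from its sign,
\begin{equation}\label{eq:virtual}
e^{-4aT}\prod_{n=1}^Ne^{i\omega(\delta_1^nx_n+\delta_2^ny_n)}\prod_{n=-1}^{N+1}\prod_{r=1}^3K_r^{(n)}(v_r^n-v_r^{n-1}).
\end{equation}
This does not depend on the $\varepsilon_r^n$, although the domain of integration does. That domain is given by the ordering of the first six events, by $t_2^{N+1}<t_3^{N+1}<T$, and by
\begin{equation}\label{eq:block}
v_2^{n-1}<v_3^{n-1}-\varepsilon_3^{n-1}\tau<v_1^n+\varepsilon_1^n\tau<v_2^n\qquad(0\leq n\leq N+1).
\end{equation}
Each $\varepsilon_r^n$ occurs in only one of the conditions \eqref{eq:block}. The signed sum of their joint indicators is therefore a product, with one factor for each $n$.

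Work at a point where \eqref{eq:virtual} is nonzero and the first six events are ordered. Since $t_1^{-2}=0$ and $\phi$ is supported in $[0,\tau]$, we have $t_3^{-2}<t_1^{-1}\leq\tau$, and all six events lie in $[0,2\tau]$. In particular, $0<x_{-1},y_{-1}\leq2\tau$. Suppose that, for some $n$,
\begin{equation}\label{eq:apriori}
x_{n-1}\leq2\tau,\qquad y_{n-1}\leq7\tau.
\end{equation}
Then $v_1^n-v_3^{n-1}=(v_1^n-v_1^{n-1})-x_{n-1}-y_{n-1}\geq10\tau-9\tau>0$. The middle inequality in \eqref{eq:block} is consequently automatic. Since
\[
\sum_{\varepsilon\in\{0,1\}}(-1)^\varepsilon\mathbf 1_{x>\varepsilon\tau}=\mathbf 1_{(0,\tau]}(x),
\]
the $n$th factor equals $\mathbf 1_{(0,\tau]}(y_{n-1})\mathbf 1_{(0,\tau]}(x_n)$, with $(0,\infty)$ in place of $(0,\tau]$ for $y_{-1}$ and $x_{N+1}$. If $n\leq N$ and this factor is nonzero, then $x_n\leq\tau$ and
\[
y_n=y_{n-1}+(v_3^n-v_3^{n-1})-s_n\leq2\tau+19\tau-14\tau=7\tau.
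\]
Thus \eqref{eq:apriori}, which holds for $n=0$, propagates until a factor vanishes. We conclude that the total contribution of the chain to \eqref{eq:gain} is the integral of \eqref{eq:virtual} over the following region: the first six events are ordered, $x_n,y_n\in(0,\tau]$ for $0\leq n\leq N$, and $t_1^{N+1}<t_2^{N+1}<t_3^{N+1}<T$.

\emph{The counters.} In this region, for $0\leq n\leq N$ and $s_n\in[14\tau,15\tau]$, both
\[
v_1^n-v_1^{n-1}=s_n-x_n+x_{n-1}\quad\text{and}\quad v_3^n-v_3^{n-1}=s_n+y_n-y_{n-1}
\]
lie in $[11\tau,18\tau]$. We may therefore replace $\Pi_0,\Pi_1$ by $\pi_0,\pi_1$ in $K^{(0)},\ldots,K^{(N)}$. Write $T=v_2^0+s_1+\cdots+s_N+(T-v_2^N)$ and integrate the rounds in order.

Rounds $-2$ and $-1$, together with $v_2^0$, give a positive constant. It is independent of $(x_0,y_0)$ because $\pi_0$ is constant. An instruction with pattern $\zeta$ and increment $\delta$ then transforms a function $\varphi$ on $(0,\tau]^2$ into
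\begin{multline*}
e^{i\omega(\delta_1x'+\delta_2y')}\int_0^\infty\!\!\int_0^\tau\!\!\int_0^\tau e^{-4as}\phi(s-14\tau)\\
\times\pi_{\zeta_1}(s-x'+x)\,\pi_{\zeta_2}(s+y'-y)\,\varphi(x,y)\,dx\,dy\,ds.
\end{multline*}
By periodicity, this sends $\varphi_j(x,y)=e^{i\omega(j_1x+j_2y)}$ to $\mu_\zeta(j)\varphi_{j+\delta}$, where
\[
\mu_\zeta(j)=2^{-56a}\,\widehat\phi\bigl(4a+i\omega(j_1-j_2)\bigr)\,\widetilde\pi_{\zeta_1}(-j_1)\,\widetilde\pi_{\zeta_2}(j_2).
\]
Finally, round $N+1$ and the time $T$ integrate the resulting function against a positive weight.

By Lemma~\ref{lem:fourier}, $\mu_\zeta(j)\ne0$ exactly when $\zeta$ is the pattern of $j$. A chain therefore contributes zero unless it is the actual run of the machine. If the machine does not halt, then $g(a)=0$. If it halts, exactly one chain remains, and its final mode is $\varphi_0=1$. As $\mu_\zeta(-j)=\overline{\mu_\zeta(j)}$, the multipliers from the two halves of the run are conjugate. Their product is positive, and so $g(a)>0$.
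\end{proof}

\section{Construction of the equation and a quartic functional}
Fix a network supplied by Theorem~\ref{thm:network}. Our state space has a complex coordinate $Z_c$ for each vertex $c$, a complex vector $x_f$ of the appropriate size for each filter $f$, and three further complex coordinates $q_2,q_3,q_4$. We regard it as $\R^d$, and write $\mathbf e_z$ for the unit vector of a coordinate $z$. Let $z_1,z_2,z_3$ be the coordinates of the filters at $\cin$, in order, and $p_1,p_2,p_3$ those of the filters at $\cout$. Put
\begin{gather*}
z_0=Z_{\cin},\qquad q_1=Z_{\cout},\qquad \Min=z_0z_1z_2z_3,\\
R=|x|^2,\qquad R_2=|p_2|^2,\qquad R_3=|p_3|^2.
\end{gather*}

We repeatedly use one observation. Suppose that $\xi$ depends on $x$ alone, that $DV(x)[\xi(x)]\equiv0$, and that $\eta$ takes values in the kernel of $\xi$. Differentiating this identity in the direction $\eta$ gives
\begin{equation}\label{eq:invisible}
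\cD(\xi,\eta)V=0.
\end{equation}

The following operator will give $\Re\Min$ a positive long-run average:
\[
\cS=\cD(iz_0\mathbf e_{z_0},-i\bar z_0\mathbf e_{z_2})+\cD(iz_1\mathbf e_{z_1},-i\bar z_1\mathbf e_{z_3}).
\]
On homogeneous quartic polynomials on $\R^d$, let $\cL=\frac12R\Delta-2(d+2)$.

\begin{lemma}\label{lem:source}
One can compute rational numbers $\vartheta\in(0,\frac1{16}]$ and $c_*>0$, and a real homogeneous quartic $Q$, such that
\[
(\cL+\vartheta\cS)Q=-\Re\Min+c_*R^2.
\]
\end{lemma}
\begin{proof}
On the unit sphere, $\cL$ is half the Laplace--Beltrami operator. Write $\langle\cdot\rangle$ for the spherical mean. Let $G$ be the inverse of $-\cL$ on quartics of mean zero, extended by $GR^2=0$. For small $\vartheta$, the required identity holds with
\[
Q=\sum_{n\geq0}\vartheta^nG(\cS G)^n\Re\Min,\qquad c_*=\sum_{n\geq0}\vartheta^n\langle(\cS G)^n\Re\Min\rangle.
\]
Since $\Min$ is harmonic, $G\Min=\Min/(2d+4)$. Also
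\[
\cS\Min=|z_1|^2z_0z_2+|z_0|^2z_1z_3.
\]
Hence the terms with $n=0,1$ in $c_*$ vanish. For the next term, direct calculation gives
\begin{gather*}
G(|z_1|^2z_0z_2)=\frac{|z_1|^2z_0z_2+\frac2dRz_0z_2}{2d+4},\qquad \cS(|z_1|^2z_0z_2)=|z_0z_1|^2,\\
\cS(Rz_0z_2)=R|z_0|^2+|z_0z_2|^2-(z_0z_2)^2.
\end{gather*}
The last two expressions have positive means, and $|z_0|^2z_1z_3$ is treated symmetrically. The coefficient of $\vartheta^2$ in $c_*$ is therefore positive. All the operators are rational matrices, so a suitable $\vartheta$ and the sums of the series can be computed.
\end{proof}

We next choose the scalar parameters. They depend on a large multiple $k$ of $4$. In the rest of this section, constants $C$ and constants in $O$-terms are independent of $k$. They arise from explicit estimates involving only the network, $\vartheta$, $c_*$ and $Q$. Accordingly, ``for large $k$'' means for $k$ beyond a bound computable from the network. Set
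\[
a=\frac{k(d+2)}4-1,\qquad \nu=\frac{k(k^2+1)}{k^2-1},\qquad \beta=\frac{2k^2}{k^2-1},\qquad \alpha=\frac{2a-\nu}d.
\]
Then $\nu^2-\beta^2=k^2$ and $\alpha=k/2+O(1)$. Let $\rho$ be the fundamental solution of
\[
\rho'(t)=-\nu\rho(t)+\beta\rho(t-\tau).
\]
It is positive on $[0,\infty)$ and decays exponentially, because $\nu>\beta>0$. For $t\geq0$ define
\[
\rho_0(t)=e^{-2at},\qquad \chi(t)=\alpha\rho(t)+\frac\beta d\rho(t-\tau),\qquad h=2\rho_0*\chi=\frac2d(\rho-\rho_0).
\]
These functions are nonnegative. With $(\cdot,\cdot)$ denoting the inner product of $L^2(0,\infty)$, put
\begin{equation}\label{eq:tuning}
\kappa=(h,h)+\frac{8(\rho_0,h)(\chi,h)}{1-4(\chi,\rho_0)},\qquad
\Lambda=\frac{a\,\bigl(1-4(\chi,\rho)\bigr)}{4\kappa}.
\end{equation}

\begin{lemma}\label{lem:parameters}
For large $k$ we have $4(\chi,\rho_0)\leq4(\chi,\rho)<1$. The numbers $\kappa$ and $\Lambda$ are positive, rational and computable, and $\Lambda=O(k)$.
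\end{lemma}
\begin{proof}
We use the classical calculation of the autocorrelation $U(s)=(\rho,\rho(\cdot+s))$; see K\"uchler and Mensch \cite{KuchlerMensch}. On $[0,\tau]$ it satisfies $U'(s)=-\nu U(s)+\beta U(\tau-s)$, and $U'(0+)=(\rho,\rho')=-\frac12$. Hence $U''=k^2U$, and substitution gives
\begin{equation}\label{eq:U}
U(s)=\frac{e^{-ks}+k^{-1}e^{-k(\tau-s)}}{2(k-2^{-k})},\qquad 0\leq s\leq\tau.
\end{equation}
Since $\chi=(\rho'+2a\rho)/d$, we obtain
\begin{gather*}
(\rho,\rho)=U(0),\qquad(\rho,\rho_0)=\frac1{2a+\nu-\beta4^{-a}},\qquad(\rho_0,\rho_0)=\frac1{4a},\\
(\chi,\rho)=\frac{2aU(0)-\frac12}d,\qquad(\chi,\rho_0)=\Bigl(\alpha+\frac\beta d4^{-a}\Bigr)(\rho,\rho_0).
\end{gather*}
These numbers are rational, and they determine all the inner products in \eqref{eq:tuning}. They also give
\[
1-4(\chi,\rho)=\frac4{dk}+O(2^{-k}),\qquad (h,h)=\frac2{(d+2)(d+4)k}+O(k^{-2}).
\]
As $\rho_0\leq\rho$, the first assertion follows. Consequently $\kappa\geq(h,h)$, which proves the rest.
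\end{proof}

Choose rational numbers $\lambda_1,\ldots,\lambda_4$ with $\sum_r\lambda_r^2=\Lambda$ and $\lambda_1\ne0$. The sign of $\lambda_1$ is at our disposal. Put
\[
\Mout=\sum_{r=1}^4\lambda_rq_r\,p_1p_2p_3.
\]

We can now define the equation. Its drift is \eqref{eq:drift}, where $J$ multiplies $Z_c$ by $i\theta(c)$ and annihilates the other coordinates. Its second-order term is
\[
\tfrac12N\Delta_x,\qquad N=\alpha|x|^2+\frac\beta d|y|^2,
\]
together with the following operators.
\begin{enumerate}
\item[(a)] The operator $\cD(\xi,\eta)$ with $\xi=i\sum_cZ_c\mathbf e_{Z_c}$, where $\eta$ has component $-i(F_fx_f+2^{-a}H_fy_f)$ in each filter $f$ and no other components.
\item[(b)] For each edge $e:c\to c'$, the operator $\cD(\xi_e,\eta_e)$ with $\xi_e=Z_c\mathbf e_{Z_{c'}}-Z_{c'}\mathbf e_{Z_c}$. The only component of $\eta_e$ lies in the launched filter, and equals
\[
\sgn(e)\,\bigl(o_{f_1(c)}x_{f_1(c)}\bigr)\,b_{f_3(c')}.
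\]
\item[(c)] The operator $\vartheta\alpha\cS$.
\item[(d)] The operator $\cD(\xi,\eta)-\cD(i\xi,i\eta)$ with $\xi=\bar p_2\sum_r\lambda_r\mathbf e_{q_r}$ and $\eta=\bar p_3\mathbf e_{p_1}$.
\end{enumerate}
Term (a) acts like a complex Girsanov transformation: in a moment containing one factor $Z_c$, it gives each filter a delayed drift. Term (b) implements the edges. Terms (c) and (d) connect the two ends of the network to $|X|^4$.

Consider the matrix \eqref{eq:cov} for these data. Its first diagonal block is $\alpha I$, perturbed by at most $8\vartheta\alpha\leq\alpha/2$ from (c), and by $O(\sqrt k)$ from the other terms. Its second diagonal block is $(\beta/d)I$, where $\beta\geq2$, and its off-diagonal block is $O(2^{-a})$. It is therefore positive definite for large $k$. Lemma~\ref{lem:noise} now supplies a resonant equation. Let $X$ be its solution, and evaluate $R$, $N$ and the other polynomials along $X$.

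The next two lemmas construct functionals by integrating predictions of the future. This follows the idea of functionals with prescribed derivative, as used for quadratic functionals by Kharitonov and Zhabko \cite{KharitonovZhabko} and Briat \cite{Briat}. Write
\[
S=4NR+8\Re\Mout,\qquad \overline R(t)=\int_{t-\tau}^tR(s)\,ds.
\]

\begin{lemma}[Radial functionals]\label{lem:radial}
The function $m_2(t)=\E|X(t)|^2$ satisfies
\begin{equation}\label{eq:m2}
m_2'(t)=-\nu m_2(t)+\beta m_2(t-\tau).
\end{equation}
There are nonnegative functionals $V_1,V_2$ with
\[
\cA V_1=-NR+(\chi,\rho)S,\qquad \cA V_2=-R_2R_3+\kappa S.
\]
Each is at most a constant, depending on $k$, times $R(t)^2+\int_{t-\tau}^tR(s)^2ds$. For large $k$,
\[
4V_1\geq\tfrac34\bigl(R^2+2^{-k}\overline R^{\,2}\bigr).
\]
\end{lemma}
\begin{proof}
In (a), (b) and (c), each field $\xi$ is an infinitesimal rotation preserving $R,R_2,R_3$, and the corresponding $\eta$ lies in its kernel. By \eqref{eq:invisible}, these operators annihilate all polynomials in $R,R_2,R_3$. The drift $\omega Jx$ also preserves these three quantities.

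In (d), the fields $\xi$ and $\eta$ point along different coordinates, and neither has a component along $p_2$ or $p_3$. The derivatives of $R$ along $\xi$ and $i\xi$ are twice the real and imaginary parts of $p_2\sum_r\lambda_rq_r$. Along $\eta$ and $i\eta$ they are twice the real and imaginary parts of $p_1p_3$. Thus the only effect of (d) on $R,R_2,R_3$ is to add $8\Re\Mout$ to the rate of quadratic variation of $R$. It follows that, for $j=2,3$,
\[
dR=\bigl(-\nu R(t)+\beta R(t-\tau)\bigr)dt+dL,\qquad dR_j=(-2aR_j+2N)\,dt+dL_j,
\]
where $L,L_2,L_3$ are martingales with
\begin{equation}\label{eq:brackets}
d\langle L\rangle=S\,dt,\qquad d\langle L,L_j\rangle=4NR_j\,dt,\qquad \langle L_2,L_3\rangle=0.
\end{equation}
This proves \eqref{eq:m2}.

For $u\geq t$ define
\begin{align*}
R(u|t)&=\rho(u-t)R(t)+\beta\int_{t-\tau}^t\rho(u-s-\tau)R(s)\,ds,\\
N(u|t)&=\alpha R(u|t)+\frac\beta dR(u-\tau|t),\\
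R_j(u|t)&=\rho_0(u-t)R_j(t)+2\int_t^u\rho_0(u-v)N(v|t)\,dv,
\end{align*}
with $R(v|t)=R(v)$ when $v<t$. These are the conditional expectations of $R(u)$, $N(u)$ and $R_j(u)$ given the past at time $t$. As functions of $t\leq u$ they are nonnegative martingales, with respective differentials
\[
\rho(u-t)\,dL,\qquad\chi(u-t)\,dL,\qquad h(u-t)\,dL+\rho_0(u-t)\,dL_j.
\]
For two of these quantities $P,P'$, put $V[P,P'](t)=\int_t^\infty P(u|t)P'(u|t)\,du$. The product rule, \eqref{eq:brackets} and Fubini's theorem give
\begin{align*}
\cA V[N,R]&=-NR+(\chi,\rho)S,\\
\cA V[N,R_j]&=-\bigl(1-4(\chi,\rho_0)\bigr)NR_j+(\chi,h)S,\\
\cA V[R_2,R_3]&=-R_2R_3+(h,h)S+4(\rho_0,h)N(R_2+R_3).
\end{align*}
The required identities therefore hold for $V_1=V[N,R]$ and
\[
V_2=V[R_2,R_3]+\frac{4(\rho_0,h)}{1-4(\chi,\rho_0)}\bigl(V[N,R_2]+V[N,R_3]\bigr).
\]
The upper bounds follow from the exponential decay of $\rho$ and $\rho_0$. Finally,
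\[
4V_1\geq4\alpha\int_t^\infty R(u|t)^2du\geq4\alpha\Bigl(U(0)R^2+\beta^2\,\overline R^{\,2}\min_{[0,\tau]}U\Bigr).
\]
By \eqref{eq:U}, $U(0)\geq1/(2k)$ and $\min U\geq2^{-k}/(2k)$. Since $\alpha=k/2+O(1)$, the lower bound follows.
\end{proof}

\begin{lemma}[The network functional]\label{lem:holo}
For large $k$ there is a complex-valued functional $W$, holomorphic in the present value $X(t)$, such that
\begin{gather}
\cA W=-\Mout+\frac\Lambda{2a}R_2R_3+\lambda_1g(a)\Min,\label{eq:AW}\\
|W|\leq Ck^{-1/2}\bigl(R^2+2^{-k}\overline R^{\,2}\bigr).\label{eq:Wbound}
\end{gather}
\end{lemma}
\begin{proof}
For each filter $f$ and $u\geq t$, put
\[
Y_f(t,u)=o_f\Bigl(\Phi_f(u-t)e^{at}X_f(t)+\int_{t-\tau}^t\Phi_f(u-s-\tau)H_fe^{as}X_f(s)\,ds\Bigr).
\]
Then $Y_f(t,t)=e^{at}o_fX_f(t)$. If $L_f$ is the martingale part of $X_f$, the equation for $\Phi_f$ gives, for fixed $u$,
\begin{equation}\label{eq:dY}
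dY_f(t,u)=e^{at}o_f\Phi_f(u-t)\Bigl(dL_f-\bigl(F_fX_f(t)+2^{-a}H_fX_f(t-\tau)\bigr)dt\Bigr).
\end{equation}
For a path $\gamma=(c_0,\ldots,c_l)$ ending at $\cout$, take $u_0=t$ in \eqref{eq:weight} and define
\[
\Theta_\gamma=e^{at}Z_{c_0}(t)\,w_\gamma\prod_{r=1}^3Y_{f_r(c_0)}(t,u_r),\qquad
W_\gamma(t)=\int_{t<u_1<\cdots<u_l<T}\Theta_\gamma.
\]
Let $W_\gamma^\partial(t)$ be the boundary term obtained by setting $u_1=t$ and integrating over the remaining times. For the path of length zero, where $u_1=T$, we have $W_\gamma^\partial=q_1p_1p_2p_3$ and $W_\gamma=W_\gamma^\partial/(4a)$. Since the filters at $\cin$ are trivial, translation of the times by $t$ gives
\begin{equation}\label{eq:start}
\sum_{\gamma:\,c_0=\cin}W_\gamma^\partial=g(a)\Min.
\end{equation}

We first check convergence. Put $\|X\|_t=|X(t)|+2^{-a}\int_{t-\tau}^t|X(s)|\,ds$. The integrand in $Y_f$ vanishes unless $s\leq u-\tau$, in which case $e^{as}\leq2^{-a}e^{au}$. Hence $|Y_f(t,u)|\leq Ce^{au+C(u-t)}\|X\|_t$, and, after enlarging $C$,
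\[
|\Theta_\gamma|\leq C^{l+1}e^{-(a-C)(T-t)}\|X\|_t^4.
\]
There are at most $C^{l+1}$ paths of length $l$. For large $k$, integration over the ordered times gives
\begin{equation}\label{eq:pathbounds}
\sum_{\gamma\text{ of length }l}\bigl(|W_\gamma|+a^{-1}|W_\gamma^\partial|\bigr)\leq(C/a)^{l+1}\|X\|_t^4.
\end{equation}

Now let $c_0\ne\cin$, fix $u_1,\ldots,u_l,T$, and apply It\^o's formula to $\Theta_\gamma$ for $t\leq u_1$. The factor $e^{at}Z_{c_0}(t)w_\gamma$ has no drift. Since $\Theta_\gamma$ is holomorphic in $X(t)$, the term $\frac12N\Delta_x$ contributes nothing. The other second-order terms contribute as follows.

Term (a) cancels the drifts \eqref{eq:dY} of the three factors $Y_f$, because $i\cdot(-i)=1$.

In (b), only edges incident to $c_0$ can contribute. An edge leaving $c_0$ launches a filter outside the triple of $c_0$, by (N1), and so contributes zero. An edge $e:c\to c_0$ replaces $Z_{c_0}$ by $Z_c$, and replaces $Y_{f_3(c_0)}(t,u_3)$ by
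\[
\sgn(e)\,K_{f_3(c_0)}(u_3-t)\,Y_{f_1(c)}(t,t).
\]
The result is exactly the integrand of $W^\partial_{e\gamma}$, where $e\gamma$ is $\gamma$ preceded by $e$.

Term (c) contributes zero, because $\Theta_\gamma$ involves neither $z_0$ nor $z_1$, by (N2).

Term (d) requires a factor $q_r$, so it contributes only when $l=0$. It sends $q_rp_1p_2p_3$ to $2\lambda_rR_2R_3$.

Take expectations in It\^o's formula up to time $t\wedge u_1$, and then integrate over the ordered times. This yields
\[
\cA W_\gamma=-W_\gamma^\partial+\sum_{e\text{ entering }c_0}W^\partial_{e\gamma}+\mathbf 1_{l=0}\,\frac{\lambda_1}{2a}R_2R_3.
\]
By \eqref{eq:pathbounds}, we may sum over all paths with $c_0\ne\cin$. The sum telescopes, and \eqref{eq:start} gives
\[
\cA\sum_{\gamma:\,c_0\ne\cin}W_\gamma=-q_1p_1p_2p_3+g(a)\Min+\frac{\lambda_1}{2a}R_2R_3.
\]
For $r=2,3,4$ we have directly $\cA(q_rp_1p_2p_3)=-4a\,q_rp_1p_2p_3+2\lambda_rR_2R_3$. Thus \eqref{eq:AW} holds for
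\[
W=\lambda_1\sum_{\gamma:\,c_0\ne\cin}W_\gamma+\frac1{4a}\sum_{r=2}^4\lambda_rq_rp_1p_2p_3.
\]
The bound \eqref{eq:Wbound} follows from \eqref{eq:pathbounds} and the Cauchy--Schwarz inequality, since $\lambda_r=O(\sqrt k)$ and $4a\geq k$.
\end{proof}

\begin{theorem}[The quartic functional]\label{thm:functional}
For large $k$ there are a real functional $V$, a process $D$ and a constant $C_k$ such that
\begin{gather}
\tfrac12|X(t)|^4\leq V(t)\leq C_k\Bigl(|X(t)|^4+\int_{t-\tau}^t|X(s)|^4ds\Bigr),\label{eq:Vbounds}\\
\cA V=\lambda_1g(a)\,D,\qquad D(t)\geq2c_*\bigl(3|X(t)|^4-|X(t-\tau)|^4\bigr).\label{eq:AV}
\end{gather}
\end{theorem}
\begin{proof}
Put $V_0=4V_1+(4\Lambda/a)V_2+8\Re W$. By \eqref{eq:tuning}, $4(\chi,\rho)+4\Lambda\kappa/a=1$. Lemmas~\ref{lem:radial} and~\ref{lem:holo} therefore give the exact identity
\[
\cA V_0=S-4NR-8\Re\Mout+8\lambda_1g(a)\Re\Min=8\lambda_1g(a)\Re\Min.
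\]
Here we used that $g(a)$ is real.

Next apply It\^o's formula to the polynomial $Q$ of Lemma~\ref{lem:source}. We have $4a/\alpha=2(d+2)+O(k^{-1})$. The coefficients of (a), (b), (d), the rotation $\omega J$ and the delayed part of $N$ are all $O(\sqrt k)$. Hence
\[
\cA(Q/\alpha)=-\Re\Min+c_*R^2+\mathcal E,\qquad|\mathcal E(t)|\leq Ck^{-1/2}\bigl(R(t)^2+R(t-\tau)^2\bigr).
\]
Define
\[
V=V_0+8\lambda_1g(a)Q/\alpha,\qquad D=8(c_*R^2+\mathcal E).
\]
Then \eqref{eq:AV} holds as soon as $Ck^{-1/2}\leq c_*/4$. Since $|g(a)|\leq1$, the terms of $V$ containing $W$ and $Q$ are together bounded by $Ck^{-1/2}(R^2+2^{-k}\overline R^{\,2})$. For large $k$, Lemma~\ref{lem:radial} gives \eqref{eq:Vbounds}.
\end{proof}

The choice of $k$ uses only the bound $|g(a)|\leq1$. The value of $g(a)$ occurs in the functional $V$, but is not needed to compute the coefficients of the equation.

\section{Undecidability of stability and boundedness}
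\begin{theorem}[Fourth-moment stability is undecidable]\label{thm:main}
There is an algorithm which, given a two-counter machine, constructs two resonant equations $(E_-)$ and $(E_+)$, both exponentially stable in mean square, with the following properties.
\begin{enumerate}
\item[(i)] If the machine does not halt, both equations have bounded fourth moments. For both, $\E|X(t)|^4$ fails to tend to zero whenever $\psi(0)\ne0$.
\item[(ii)] If the machine halts, the fourth moment of $(E_-)$ is exponentially stable, and the fourth moment of $(E_+)$ is unbounded for some initial history.
\end{enumerate}
Consequently, for resonant equations with $d$ and $m$ part of the input, asymptotic stability, exponential stability and boundedness of the fourth moment are each undecidable.
\end{theorem}
\begin{proof}
Take the network of Theorem~\ref{thm:network}, and compute a value of $k$ for which $a\geq a_0$ and the results of Section~4 hold. Let $(E_-)$ and $(E_+)$ be the equations constructed there with $\lambda_1<0$ and $\lambda_1>0$ respectively. They are exponentially stable in mean square by \eqref{eq:m2}. From now on, constants may depend on the equation. Write
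\[
m_4(t)=\E|X(t)|^4,\qquad \cN(t)=m_4(t)+\int_{t-\tau}^tm_4(s)\,ds.
\]

If the machine does not halt, then $g(a)=0$ and $\E V(t)=V(0)$. By \eqref{eq:Vbounds}, $m_4(t)\leq2V(0)$ and $C_k\cN(t)\geq\frac12|\psi(0)|^4$. This proves (i).

Suppose that the machine halts, so that $g(a)>0$. From \eqref{eq:AV},
\begin{equation}\label{eq:Dint}
\int_s^t\E D(u)\,du\geq4c_*\int_s^tm_4(u)\,du-2c_*\int_{s-\tau}^sm_4(u)\,du.
\end{equation}
For $(E_-)$, this and \eqref{eq:Vbounds} give $m_4(t)+\int_s^tm_4\leq C\cN(s)$. After enlarging $C$, we obtain
\begin{equation}\label{eq:datko}
\cN(t)+\int_s^t\cN(u)\,du\leq C\cN(s),\qquad0\leq s\leq t,
\end{equation}
with $C$ independent of $\psi$. We conclude by Datko's argument \cite{Datko}. Two applications of \eqref{eq:datko} give
\[
(t-s)\cN(t)\leq C\int_s^t\cN(u)\,du\leq C^2\cN(s).
\]
Hence $\cN(s+2C^2)\leq\frac12\cN(s)$. Together with \eqref{eq:datko}, this proves exponential stability.

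For $(E_+)$, choose $\psi$ with $|\psi(0)|=1$ and with $\int_{-\tau}^0|\psi|^4$ sufficiently small. Then \eqref{eq:Vbounds} and \eqref{eq:Dint} give
\[
C_k\cN(t)\geq\E V(t)\geq\frac14+4c_*\lambda_1g(a)\int_0^tm_4(u)\,du.
\]
In particular, $\cN$ is bounded away from zero, so $m_4$ is not integrable. The same inequality then shows that $\cN(t)\to\infty$, and hence that $m_4$ is unbounded. This proves (ii).

The machine thus halts if and only if the fourth moment of $(E_-)$ is stable, in either sense, and if and only if that of $(E_+)$ is not bounded. Minsky's theorem completes the proof.
\end{proof}

The moment boundedness problem studied in \cite{LeiMackey,WangLiLei} includes additive noise. Its fourth-order version is also undecidable.

\begin{corollary}[Additive noise]\label{cor:additive}
Add to a resonant equation the term $dB_0(t)$, where $B_0$ is an independent $d$-dimensional Brownian motion, and start from the zero history. No algorithm decides whether $\sup_t\E|X(t)|^4<\infty$, even among equations for which $\E|X(t)|^2$ converges.
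\end{corollary}
\begin{proof}
Use $(E_-)$ and the same explicit functional $V$. The additional noise adds $\frac12\Delta_x$ to each application of It\^o's formula. In particular, it adds the constant $d$ to the right-hand side of \eqref{eq:m2}, so that $m_2(t)\to d/(\nu-\beta)>0$. It also gives
\[
\cA V=\lambda_1g(a)D+\tfrac12\Delta_xV.
\]

Suppose that the machine does not halt, so that $V=V_0$. As functions of the present value, $V_1$ and $V_2$ are polynomials in $R,R_2,R_3$ with nonnegative coefficients. Every monomial in $R,R_2,R_3$ is subharmonic, the coefficient of $R^2$ in $V_1$ is a positive constant, and $\Re W$ is harmonic. Hence $\Delta_xV$ is at least a positive multiple of $R$. It follows that $\E V(t)\to\infty$, and $m_4$ is unbounded.

Suppose that the machine halts. Since $|\Delta_xV|\leq C(R+\overline R)$ has bounded expectation, \eqref{eq:datko} holds with $C(\cN(s)+t-s)$ on the right. The argument following \eqref{eq:datko} now gives $\cN(s+2C^2)\leq\frac12\cN(s)+C'$. Thus $m_4$ is bounded.
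\end{proof}

\section{Examples and concluding remarks}
The first example shows that the equation underlying our construction does have an explicit test. The second illustrates what the network adds.

\begin{example}[Isotropic diffusion]
Omit terms (a)--(d), and allow any $\alpha>0$ and $\nu>\beta>0$, with $2a=\nu+\alpha d$. Then $S=4NR$, and the proof of Lemma~\ref{lem:radial} gives
\[
\cA V_1=-\frac{d+2-8aU(0)}d\,NR.
\]
If the numerator is positive, then the bounds $NR\geq\alpha R^2$ and $V_1\geq\alpha U(0)R^2$ lead to \eqref{eq:datko}. Otherwise $\E V_1$ is nondecreasing. Put $k=\sqrt{\nu^2-\beta^2}$. Calculating $U(0)$ as in Lemma~\ref{lem:parameters}, we find that the fourth moment is asymptotically stable if and only if
\[
\frac{4a}k\cdot\frac{\nu+k+\beta e^{-k\tau}}{\nu+k-\beta e^{-k\tau}}<d+2.
\]
For the parameters of Section~4, this equation and $(E_\pm)$ have the same function $\E|X(t)|^2$ for every initial history.
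\end{example}

\begin{example}[Boundedness without a proof]
Take a machine which enumerates the proofs of ZFC and halts on finding a contradiction. If ZFC is consistent, the corresponding equation $(E_+)$ has bounded fourth moments, and by G\"odel's second incompleteness theorem this cannot be proved in ZFC.

More generally, Theorem~\ref{thm:main} shows that the resonant equations with bounded fourth moments cannot be enumerated by an algorithm. Hence no system of finite, mechanically checkable certificates can be both necessary and sufficient for this property. This includes computable hierarchies of linear matrix inequalities over $\Q(\omega)$.
\end{example}

\begin{remark}[The role of the delay]
If every $\Sigma_{2,j}$ vanishes, the moments of each fixed order of a resonant equation solve a linear system with coefficients in $\Q(\omega)$. Asymptotic stability of each even moment is then decidable. Together with Theorem~\ref{thm:ms}, this shows that Theorem~\ref{thm:main} needs both the delay and an order greater than two. The particular value $\tau=\log2$ only serves to make the diffusion matrices rational. A change of time scale gives the same result with delay $1$, drift $-(a\log2)I+2\pi J$, and diffusion matrices with entries in $\sqrt{\log2}\,\Q$.
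\end{remark}

\begin{remark}[Scope]
The dimension and the number of Brownian motions grow with the machine. We have not proved undecidability in a fixed dimension, for a single Brownian motion, or when the delay and all coefficients are rational. The equations obtained from non-halting machines lie exactly on the stability boundary. Our result therefore concerns exact criteria, and does not exclude numerical approximation of the fourth-moment growth rate to a prescribed accuracy. Finally, the tuning \eqref{eq:tuning} depends on the explicit autocorrelation \eqref{eq:U}. We know of no comparable formula at order six or higher, and leave those orders open.
\end{remark}

\end{document}
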